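# Planted Clique Conjectures Are Equivalent Without Changing the Clique Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hirahara and Shimizu showed that many forms of the planted clique conjecture are equivalent when each is asserted for all clique sizes $n^{1/2-\alpha}$ at once. We prove an equivalence for a single clique size. Let $k=o(\sqrt n)$ be any regularly growing function, such as $n^{0.1}$ or $\sqrt n/\log\log n$. Suppose that, for some constant $c$, no polynomial-time algorithm finds a planted $k$-clique with probability $1-n^{-c}$. Then, for the same $k$, every polynomial-time algorithm finds it only with negligible probability. Moreover, every polynomial-time test detects it with advantage at most $(1+o(1))k^2/(2\sqrt\pi n)$, which is the advantage of counting edges. The clique has exactly $k$ vertices, so this settles the fixed-$k$ problem left open by Hirahara and Shimizu, with the sharp constant. We also determine the optimal advantage for distinguishing size $k$ from size $k-1$, and for guessing which vertices lie in the clique. The sharp detection bound was previously known, by work of Nagda and Raghavendra, for a binomially distributed size with mean $n^{1/2-\alpha}$, assuming hardness for polynomially larger cliques.

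## 1 Introduction

In the planted clique problem of Jerrum [Jer92] and Kučera [Kuč95], a uniformly random set $S$ of $k$ vertices, the *planted location*, is turned into a clique in a uniformly random $n$-vertex graph. We write $\mathcal G(n,k)$ for the resulting distribution, so $\mathcal G(n,0)$ is the Erdős–Rényi distribution of density $1/2$. The clique can be found in polynomial time when $k=\Omega(\sqrt n)$ [AKS98], and it is widely believed that this threshold cannot be lowered.

We state this belief for one size at a time. A function $k\colon\mathbb N\to\mathbb N$ is *admissible* if it is computable in time $\mathrm{poly}(n)$ and satisfies $k=\omega(\log n)$ and $k=o(\sqrt n)$. It is *regular* if, in addition, there is an integer $\Lambda$ with $k(\Lambda n)\ge 2k(n)$ for all large $n$. Examples are $\lfloor n^\beta\rfloor$ for rational $\beta\in(0,1/2)$, and $\lfloor\sqrt n/\log\log n\rfloor$. *Efficient* means randomized polynomial-time.

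**Conjecture 1.1** (Search version at size $k$)**.** *Every efficient algorithm finds a $k$-clique in $\mathcal G(n,k)$ with probability less than $1/2$ for all large $n$.*

A *test* is an algorithm with output in $\{0,1\}$. Its *advantage* between two distributions is the absolute difference of its acceptance probabilities.

**Conjecture 1.2** (Decision version at size $k$)**.** *Every efficient test has advantage less than $1/3$ between $\mathcal G(n,k)$ and $\mathcal G(n,0)$ for all large $n$.*

Alon et al. [AAKMRX07] reduced search to decision when the test errs with probability $o(1/n)$ at every clique size above $k/3$. Hirahara and Shimizu [HS24, Theorem 1.3] then proved that eleven variants of the conjecture are equivalent. One of them bounds the advantage by $n^\gamma k^2/n$, for every $\gamma>0$, in the *binomial model*, where the clique size is $\mathrm{Bin}(n,k/n)$. For $k=n^{1/2-\alpha}$, Nagda and Raghavendra [NR25] sharpened this bound to the optimal $(1+o(1))k^2/(2\sqrt\pi n)$. (Their normalization of advantage is twice ours.)

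These results leave three gaps.

- **The clique size changes.** Their conclusions at one size rest on hardness at polynomially larger sizes. They do not show that Conjectures 1.1 and 1.2 are equivalent at, say, $k=n^{0.4}$.
- **Sizes close to $\sqrt n$ are not covered.** They give no nontrivial bound on the advantage at $k=\sqrt n/\log n$.
- **The fixed-size model is unresolved.** For $\mathcal G(n,k)$ itself, the bound of [HS24] is $n^\gamma\sqrt{k^3/n}$. That paper leaves open whether the advantage is small for $n^{1/3}\le k\ll\sqrt n$.

### 1.1 Our Results

We close all three gaps. Each item below is asserted for all large $n$, where "large" may depend on the algorithm. The constants in $O(\cdot)$ do not depend on the algorithm.

**Theorem 1.3.** *For every regular $k$, Items 1–9 are equivalent.*

1. *Conjecture 1.1 holds at size $k$.*
2. *Conjecture 1.2 holds at size $k$.*

The next two items are formally much weaker.

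3. (Weak search) *There is a constant $c$ such that every efficient algorithm finds a $k$-clique in $\mathcal G(n,k)$ with probability less than $1-n^{-c}$.*
4. (Weak decision) *There is a constant $c$ such that every efficient test has advantage less than $1-n^{-c}$ between $\mathcal G(n,k)$ and $\mathcal G(n,0)$.*

In the other direction, even a small clique can be found only with negligible probability.

5. (Strong search) *For all constants $\beta,c>0$, every efficient algorithm finds a clique of size at least $(2+\beta)\log_2n$ in $\mathcal G(n,k)$ with probability less than $n^{-c}$.*

By Items 3 and 5, the planted $k$-clique function of Juels and Peinado [JP00] is weakly one-way if and only if the very same function is strongly one-way.

For decision, we obtain the optimal advantage between any two fixed sizes.

6. (Strong decision) *For every efficient test and all $0\le i\le j\le k$, the advantage between $\mathcal G(n,j)$ and $\mathcal G(n,i)$ is at most*
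$$\Bigl(1+O\bigl(k/\sqrt n\bigr)\Bigr)\frac{\binom j2-\binom i2}{\sqrt\pi\, n}.$$
7. ($k$ versus $k-1$) *Every efficient test has advantage $O(k/n)$ between $\mathcal G(n,k)$ and $\mathcal G(n,k-1)$.*

Counting edges attains the bound in Item 6 up to a factor $1+o(1)$; see Appendix A. The case $i=0$ answers the question of [HS24]. Item 7 improves their bound $n^\gamma k/\sqrt n$ by a factor of more than $\sqrt n$.

Counting degrees is likewise optimal for guessing which vertices are planted.

8. (Guessing vertices) *If an efficient algorithm outputs a vertex set $\widehat S$ on input $G\sim\mathcal G(n,k)$ with planted location $S$, then*
$$\frac{\mathbb E|\widehat S\cap S|}{k}-\frac{\mathbb E|\widehat S|}{n}\le\frac{k}{\sqrt{2\pi n}}+O\Bigl(\frac{k^2}n\Bigr).$$

The last item describes efficient tests to every order in $k/\sqrt n$. For a set $H$ of vertex pairs, let $v(H)$ be the number of vertices it covers, and let $\chi_H(G)=\prod_{e\in H}(2G_e-1)$. Truncating the likelihood ratio of $\mathcal G(n,j)$ to $\mathcal G(n,0)$ gives
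$$L_j^{\le d}=\sum_{H:\,v(H)\le d}\frac{\binom j{v(H)}}{\binom n{v(H)}}\,\chi_H .$$

9. (Low-degree expansion) *For every constant $d\ge1$, every efficient test $A$ and all $j\le k$,*
$$\Bigl|\Pr_{G\sim\mathcal G(n,j)}[A(G)=1]-\mathop{\mathbb E}_{G\sim\mathcal G(n,0)}\bigl[A(G)L_j^{\le d}(G)\bigr]\Bigr|\le O_d\bigl((j/\sqrt n)^{d+1}\bigr).$$

Under Item 9, the best efficient detection advantage is $\frac12\mathbb E|L_k^{\le d}-1|$ up to an error $O_d((k/\sqrt n)^{d+1})$. The test "$L_k^{\le d}>1$" attains it within that error. This is a fixed-size counterpart of the comparison with low-degree polynomials in [NR25].

Without regularity, for example when $k=\log^2n$, we lose only a constant factor.

**Theorem 1.4.** *For every admissible $k$, each of Items 1–9 at size $48k$ implies all of Items 1–9 at size $k$. In particular, the nine statements "Item $i$ holds for every admissible $k$" are equivalent.*

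**Remark 1.5.** The list in [HS24] also contains versions with error $\exp(-n^\gamma)$ and a worst-case version on incompressible graphs. We do not obtain those at a single size $k$. When our items are asserted for all $k=n^{1/2-\alpha}$, they join that list through Item 1.

## 2 Proof Overview

Let $p(j)$ be the probability that an efficient test accepts $\mathcal G(n,j)$, and write $\Delta p(j)=p(j+1)-p(j)$. The binomial model sees only local averages of $p$, which can hide oscillations. We show that, if search is hard, $p$ cannot oscillate: for every constant $r\ge1$,
$$|\Delta^rp(j)|=O_r(n^{-r/2})\qquad\text{for all }j\le k.\tag{1}$$
Items 6–9 then follow by Taylor expansion at $j=0$. For instance, the case $r=3$ says that a planted $k$-clique affects an efficient test like $\binom k2$ planted edges.

### 2.1 Derivatives

Suppose that $|\Delta^rp(j)|\gg n^{-r/2}$. Resampling subsets of $r$ chosen vertices and taking an alternating sum gives a statistic whose mean is $\Delta^rp(j)$ when those vertices belong to a planted $(j+r)$-clique. For $r=1$, this is the vertex-removal idea of Feige and Krauthgamer [FK00], also used in [HS24].

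Our main estimate is that, after embedding the input in a graph larger by only a *constant* factor, any prescribed $L^q$ norm of this statistic on random graphs is $O(n^{-r/2})$. Thresholding gives a test that accepts planted instances with probability at least $\varepsilon$ and random graphs with probability at most $\varepsilon^{100}$.

### 2.2 Resampling

We amplify this test by resampling a random set of vertices. This map is the composition of the shrinking and embedding reductions of [HS24], and [NR25] analyzes it through its spectrum. We use reverse hypercontractivity instead, which is effective even when half of the vertices are kept.

The neighborhood trick of [AAKMRX07] then discards all but $o(k^2)$ vertices of a held-out half of the graph. (Holding out vertices follows [DGP14, HS24].) The spectral algorithm of [AKS98] finds the clique among the survivors.

These steps lose constant factors in $n$ and $k$. Guessing a few clique vertices, as in [AKS98], gains any desired constant factor in $n$. For regular $k$, this gain pays for both losses.

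### 2.3 Organization

Section 3 fixes notation, and Section 4 proves the two inequalities. Section 5 turns a large derivative into an algorithm that finds part of the clique with inverse-polynomial probability. Section 6 amplifies that algorithm. Section 7 proves Theorems 1.3 and 1.4.

## 3 Preliminaries

We write $\mathcal G|_S$ for the planted distribution with a fixed location $S$. To *resample* a vertex is to replace every pair containing it by a fresh uniform bit. To *pad* a graph is to add new vertices, with uniform bits on all new pairs. The map $\mathcal R_\rho$ keeps each vertex independently with probability $\rho$ and resamples all the others. It sends $\mathcal G(n,\ell)$ to $\mathcal G(n,\mathrm{Bin}(\ell,\rho))$.

If $\ell\rho$ is an integer, it is both a mode and a median of $\mathrm{Bin}(\ell,\rho)$. In particular, it has probability at least $1/(\ell+1)$. We ignore the exponentially small errors that arise from simulating rational probabilities by fair coins.

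A test comes with a *root set* $R$, which is either $\emptyset$ or $\{1\}$. The second choice is needed only for Item 8. The *profile* $p(j)$ of the test is its acceptance probability on $\mathcal G|_{R\cup S}$, where $S$ is a uniform $j$-subset of $[n]\setminus R$. Randomly permuting $[n]\setminus R$ before running the test does not change the profile. We therefore assume that the acceptance probability is invariant under these permutations. Search algorithms are symmetrized in the same way.

The discrete Taylor formula has remainder $\sum_{i=0}^{j-d-1}\binom{j-1-i}{d}\Delta^{d+1}p(i)$, so
$$\Bigl|p(j)-\sum_{v=0}^d\binom jv\Delta^vp(0)\Bigr|\le\binom j{d+1}\max_{i\le j}|\Delta^{d+1}p(i)|.\tag{2}$$

We use one known algorithm.

**Theorem 3.1** ([AKS98])**.** *There is a polynomial-time algorithm that, given $\ell$ and $G\sim\mathcal G(z,\ell)$ with $10\sqrt z\le\ell\le100\sqrt z$, outputs the planted location with probability $1-o(1)$ as $z\to\infty$.*

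For a vertex set $S_0$, let $\Gamma[S_0]$ consist of $S_0$ and its common neighbors. The *$K$-completion* of $S_0$ is the set of vertices with at least $0.8K$ neighbors in $\Gamma[S_0]$. Part (a) of the next lemma is the calculation of [HS24, Lemma 5.2], carried up to $K=\sqrt N$.

**Lemma 3.2.** *Let $\beta>0$ be constant, let $\omega(\log N)\le K\le\sqrt N$, and put $\lambda=\log_2N$. With probability $1-N^{-\omega(1)}$, a graph from $\mathcal G(N,K)$ with planted location $S$ has the following properties.*

*(a) Every clique of size $\lceil(2+\beta)\lambda\rceil$ has at least $(1+\beta)\lambda$ vertices in $S$.*

*(b) Every $S_0\subseteq S$ with $|S_0|\ge(1+\beta)\lambda$ has $K$-completion $S$.*

*(c) $S$ is the only clique of size at least $K$.*

*Proof.* (a) Let $\ell=\lceil(2+\beta)\lambda\rceil$. The expected number of $\ell$-cliques with exactly $t=\tau\lambda$ vertices in $S$ is at most $K^tN^{\ell-t}2^{\binom t2-\binom\ell2}$. For $0\le\tau\le1+\beta$, the binary logarithm of this quantity is at most
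$$\Bigl(-\beta-\frac{\beta^2}2+\frac{\tau(\tau-1)}2\Bigr)\lambda^2+O(\lambda)\le-\frac\beta2\lambda^2+O(\lambda).$$
Now sum over $t$.

(b) Let $s=\lceil(1+\beta)\lambda\rceil$ and $z=\lceil2s/\beta\rceil=o(K)$. The probability that some $s$-subset of $S$ has $z$ common neighbors outside $S$ is at most $N^{s+z}2^{-sz}\le N^{-s}$. The probability that some vertex outside $S$ has more than $0.6K$ neighbors in $S$ is at most $Ne^{-K/50}$.

Suppose neither event occurs. Then $\Gamma[S_0]$ consists of $S$ and fewer than $z$ other vertices. A vertex of $S$ has at least $K-1$ neighbors there, and any other vertex has at most $0.6K+z<0.8K$.

(c) Let $Q$ be a clique of size at least $K$. By (a), part (b) applies to $S_0=Q\cap S$. Since $Q\subseteq\Gamma[S_0]$, every vertex of $Q$ lies in the completion of $S_0$, which is $S$. □

## 4 Hypercontractive Inequalities

### 4.1 Resampling Vertices

The next lemma is a form of reverse hypercontractivity. Such inequalities originate with Borell [Bor82]. Mossel, Oleszkiewicz and Sen [MOS13] showed that their constants need not depend on the underlying space. We give a direct proof of the form we need. For $f\ge0$, write $\|f\|_{1/2}=(\mathbb E\sqrt f)^2$.

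**Lemma 4.1.** *Suppose that $(X,Y)$ has law $\frac12\mu\otimes\mu+\frac12\nu$, where both marginals of $\nu$ equal $\mu$. Then $\mathbb E[f(X)g(Y)]\ge\|f\|_{1/2}\|g\|_{1/2}$ for all $f,g\ge0$.*

*Proof.* We may normalize $\mathbb Ef=\mathbb Eg=1$. Put $a=\mathbb E\sqrt f$, $b=\mathbb E\sqrt g$ and $z=\mathbb E_\nu\sqrt{f(X)g(Y)}$. Applying Cauchy–Schwarz to the covariance gives
$$z\ge ab-\sqrt{(1-a^2)(1-b^2)}\ge2ab-1.$$
Hence $\mathbb E[f(X)g(Y)]\ge\frac{1+z^2}2\ge\bigl(\frac{1+z}2\bigr)^2\ge a^2b^2$. □

**Theorem 4.2.** *Fix $S$. Let $G\sim\mathcal G|_S$, let $\rho\in[0,1/2]$ be random and independent of $G$, and let $G'=\mathcal R_\rho(G)$. Let $f$ be a $[0,1]$-valued function with $\mathbb Ef(G')\ge\mu>0$. Then, for every $\eta>0$,*
$$\Pr_G\bigl[\mathbb E[f(G')\mid G]<\eta\mu^2\bigr]\le\eta.$$

*Proof.* Let $\xi$ consist of $\rho$ and the set of kept vertices of $S$, and condition on $\xi$. List the vertices outside $S$ as $v_1,\dots,v_t$. Let $X_i$ and $Y_i$ record the pairs between $v_i$ and $S\cup\{v_1,\dots,v_{i-1}\}$ in $G$ and in $G'$, respectively.

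Condition further on $X_{<i}$, on $Y_{<i}$, and on which of $v_1,\dots,v_{i-1}$ are kept. Then $X_i$ and $Y_i$ are both uniform, whether or not $v_i$ is kept. They are independent when $v_i$ is resampled, which has probability at least $1/2$. So Lemma 4.1 applies to $(X_i,Y_i)$.

Apply the lemma successively for $i=t,\dots,1$. Each step replaces a function $\phi$ by $(\mathbb E_{x_i}\sqrt\phi)^2$, which preserves $\|\phi\|_{1/2}$. We obtain, for all $\phi,\psi\ge0$,
$$\mathbb E[\phi(X)\psi(Y)\mid\xi]\ge\|\phi\|_{1/2}\|\psi\|_{1/2}.$$

Let $\mathcal B$ be the event in the statement. It is determined by $X$ and independent of $\xi$. Take $\phi=\mathbf 1_{\mathcal B}$. Take $\psi(Y)$ to be the average of $f(G')$ over the pairs of $G'$ inside $S$, which are independent of $(X,Y)$ given $\xi$. Since $\sqrt\psi\ge\psi$,
$$\mathbb E[\mathbf 1_{\mathcal B}f(G')\mid\xi]\ge\Pr[\mathcal B]^2\,\mathbb E[f(G')\mid\xi]^2.$$
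Averaging over $\xi$ and using Jensen's inequality gives $\eta\mu^2\Pr[\mathcal B]\ge\mathbb E[\mathbf 1_{\mathcal B}f(G')]\ge\Pr[\mathcal B]^2\mu^2$. □

### 4.2 Moments of Vertex Derivatives

We need hypercontractivity of the erasure channel. The binary case was studied by Nair and Wang [NW16]. A crude constant is enough here.

**Lemma 4.3.** *Let $\Omega$ be a finite set with the uniform measure, let $q\ge2$ be even, and put $\rho=(4|\Omega|)^{-q/2}$. Let $J$ contain each element of a finite set $V$ independently with probability $\rho$. Then every $f\colon\Omega^V\to\mathbb R$ satisfies*
$$\mathbb E_J\bigl\|\mathbb E[f\mid x_J]\bigr\|_q^q\le\|f\|_2^q.$$

*Proof.* First let $|V|=1$ and $\|f\|_2=1$. Write $f=\mu+z$ with $\mu=\mathbb Ef$. Then $\mathbb Ez=0$, $\mathbb Ez^2=1-\mu^2$ and $|z|\le\sqrt{|\Omega|}$. The binomial theorem gives $\mathbb Ef^q\le\mu^q+(4|\Omega|)^{q/2}(1-\mu^2)$. Therefore
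$$(1-\rho)\mu^q+\rho\,\mathbb Ef^q\le\mu^q+1-\mu^2\le1.$$

Let $\mathsf P$ extend a function on $\Omega$ by its mean at a new point $*$ of mass $1-\rho$. We have shown that $\|\mathsf P\|_{2\to q}\le1$, and the lemma asserts the same for $\mathsf P^{\otimes V}$. Separate the first coordinate from the rest. Induction, Minkowski's integral inequality and the one-coordinate case give, in that order,
$$\|\mathsf P^{\otimes V}f\|_q\le\bigl\|\|\mathsf P_1f\|_{L^2(\mathrm{rest})}\bigr\|_{L^q(\mathrm{first})}\le\bigl\|\|\mathsf P_1f\|_{L^q(\mathrm{first})}\bigr\|_{L^2(\mathrm{rest})}\le\|f\|_2.\qquad\square$$

Let $a(G)$ be the acceptance probability of a test with root set $R$ and profile $p$. Let $E_u$ be the operator that averages over all pairs containing $u$. These operators are commuting orthogonal projections. Fix $U\subseteq[n]\setminus R$ of size $r\ge1$, and set
$$D_U=\prod_{u\in U}(\mathrm{Id}-E_u),\qquad P=U\cup R,\qquad\Omega=\{0,1\}^P.$$

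Let $I\subseteq[n]\setminus P$, let $B$ be a graph on $I$, and let $x\in\Omega^I$. Define $g_I(B,x)$ as the expectation of $D_Ua(G)$ over a uniform graph $G$, given that $P$ is a clique, that $G[I]=B$, and that each $v\in I$ has adjacency vector $x_v$ to $P$.

In the *$j$-planted experiment*, $S$ is a uniform $j$-subset of $I$. Given $S$, we draw $B\sim\mathcal G|_S$ and, independently, a uniform $x$ subject to $x_v=\mathbf 1$ for all $v\in S$. The mean of $g_I$ in this experiment is the mean of $D_Ua$ under $\mathcal G|_{S\cup P}$. Resampling a vertex removes it from the planted location, so
$$\mathbb E_{j\text{-planted}}[g_I]=\sum_{U'\subseteq U}(-1)^{|U'|}p(j+r-|U'|)=\Delta^rp(j).\tag{3}$$

**Theorem 4.4.** *For every $r\ge1$ there is a constant $c_r$ with the following property. For every even $q\ge 2$ there is $\gamma\in(0,1/6)$ such that, for all large $n$, every test and every $I$ with $|I|\le\gamma n$ satisfy*
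$$\|g_I\|_q\le c_rn^{-r/2},$$
*where $(B,x)$ is uniform. In particular, $|\Delta^rp(0)|=|g_\emptyset|\le c_rn^{-r/2}$.*

*Proof.* Partition $[n]\setminus R$ into $V_0$ and $V_1$, with $U\subseteq V_1$ and $|V_1|=\lfloor n/2\rfloor$. Fix any graph $B$ on $V_0$, and regard $a$ as a function of the remaining pairs. For each $r$-set $U'\subseteq V_1$, let
$$h_{U'}=D_{U'}\prod_{u\in V_1\setminus U'}E_u\,a.$$
These functions are projections of $a$ onto mutually orthogonal subspaces. They have equal norms, because permutations of $V_1$ preserve both $a$ and $B$. Hence $\|h_U\|_2^2\le1/\binom{|V_1|}r$.

Restricting $h_U$ to the event that $P$ is a clique gives $g_{V_0}(B,\cdot)$. Thus, for *every* $B$,
$$\mathbb E_x\bigl[g_{V_0}(B,x)^2\bigr]\le\sigma^2:=2^{\binom{r+1}2}\Big/\binom{\lfloor n/2\rfloor}r.$$

For $J\subseteq V_0$, we have $g_J=\mathbb E[g_{V_0}\mid B[J],x_J]$. Choose $J$ as in Lemma 4.3. Jensen's inequality, followed by that lemma for each fixed $B$, gives
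$$\mathbb E_J\|g_J\|_q^q\le\mathbb E_B\,\mathbb E_J\bigl\|\mathbb E[g_{V_0}(B,\cdot)\mid x_J]\bigr\|_q^q\le\sigma^q.$$

By symmetry, $\|g_J\|_q$ depends only on $|J|$. By Jensen's inequality, it is nondecreasing in $|J|$. Put $\gamma=2^{-(r+3)q/2}/6\le\rho/6$. Since $|V_0|\ge n/3$, we have $|J|\ge\gamma n$ with probability at least $1/2$. Therefore $\|g_I\|_q^q\le2\sigma^q$, and so $\|g_I\|_q\le2\sigma=O_r(n^{-r/2})$. □

## 5 Search to Decision Reductions

In Sections 5 and 6, $k$ is admissible and $n$ ranges over an infinite set of integers. Conclusions hold for all large $n$ in that set.

Intermediate algorithms receive their numerical parameters, including $n$ and the outcomes of case distinctions, as $O(\log n)$ bits of advice. Their running time is bounded by a fixed polynomial whatever the advice is. Lemma 6.1 removes the advice.

### 5.1 From a Large Derivative to a Separator

A *$(w,j,\varepsilon)$-separator* is an efficient unrooted test on $w$-vertex graphs whose profile $\pi$ satisfies
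$$\pi(j)\ge\varepsilon\qquad\text{and}\qquad\pi(0)\le\varepsilon^{100}.$$
We also require $\Omega(n)\le w\le n/2$ and $\varepsilon\ge n^{-O(1)}$.

**Lemma 5.1.** *Let $r\ge1$ be constant, let $j=o(\sqrt n)$, and let $M=M(n)\to\infty$. If the profile of an efficient test satisfies $|\Delta^rp(j)|\ge Mn^{-r/2}$, then there is a $(w,j,\varepsilon)$-separator with $\varepsilon\le M^{-2}$.*

*Proof.* Apply Theorem 4.4 with $q=602$ and $|I|=m=\lfloor\gamma n\rfloor$. Put $Z=|g_I|/(c_rn^{-r/2})$. Under the uniform law, $\mathbb EZ^q\le1$. In the $j$-planted experiment, (3) gives $\mathbb EZ\ge M':=M/c_r$.

*Choosing a threshold.* Let $t_0$ be the power of two in $[M'/4,M'/2)$. Some power of two $t\ge t_0$ satisfies $\Pr[Z\ge t]\ge t^{-2}$ in the planted experiment. Otherwise, summing over these powers would give
$$\mathbb EZ\le t_0+\sum_t2t\cdot t^{-2}=t_0+4/t_0<M'.$$
Since $|g_I|\le2^r$, we have $t\le n^{O(1)}$.

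The value $g_I(B,x)$ is the mean of a bounded random variable that can be sampled with $2^r$ calls to the given test. By repeated sampling, we obtain an efficient test $T_0(B,x)$ that accepts when $Z\ge t$ and rejects when $Z\le t/2$, each with error at most $2^{-n}$. It accepts the planted experiment with probability at least $t^{-2}/2$. By Markov's inequality, it accepts the uniform law with probability at most $2(2/t)^q$.

*Removing $x$.* Let $\nu$ be the law of $x$ in the planted experiment, and let $\varphi$ be its density with respect to the uniform law. For independent uniform $j$-sets $S,S'\subseteq I$,
$$\mathbb E\varphi^2=\mathbb E\,|\Omega|^{|S\cap S'|}\le\sum_{i}\binom ji\Bigl(\frac{|\Omega|j}m\Bigr)^i\le e^{|\Omega|j^2/m}\le2.$$

Put $w=\lfloor m/(2|\Omega|)\rfloor$. On a $w$-vertex graph $H$, the test $T$ does the following.

1. Draw $x\sim\nu$ and let $W=\{v:x_v=\mathbf 1\}$. Reject if $|W|<w$, which has probability $e^{-\Omega(n)}$.
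2. Copy $H$ into $W$ by a uniformly random injection. Fill all other pairs of $I$ with uniform bits, obtaining $B$.
3. Output $T_0(B,x)$.

In the planted experiment, the conditional law of $S$ given $x$ is uniform on the $j$-subsets of $W$. So when $H\sim\mathcal G(w,j)$, the test reproduces that experiment unless it rejects in Step 1. This gives
$$\pi(j)\ge t^{-2}/2-e^{-\Omega(n)}\ge t^{-3}.$$
When $H\sim\mathcal G(w,0)$, the graph $B$ is uniform given $x$. Cauchy–Schwarz gives
$$\pi(0)\le\sqrt{\mathbb E\varphi^2}\,\sqrt{2(2/t)^q}\le2(2/t)^{301}\le t^{-300}.$$
Take $\varepsilon=t^{-3}\le(4c_r/M)^3\le M^{-2}$. □

### 5.2 From One Size to a Window of Sizes

A separator is only guaranteed to work at one clique size. Hitting that size by resampling costs a polynomial factor, which we cannot afford when $\varepsilon=n^{-o(1)}$. However, a separator that is too sensitive to the size has a large derivative itself, and we can then apply Lemma 5.1 again.

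Put $h=\min\{k,\lfloor n^{0.3}\rfloor\}$ and $\mathcal L=\{\ell\in\mathbb Z:|\ell-4k|\le h\}$.

**Lemma 5.2.** *Suppose that the profile of an efficient test satisfies*
$$|\Delta^rp(j)|\ge\frac{\sqrt n}k\,n^{-r/2}\tag{4}$$
*for a constant $r\ge1$ and some $j\le k$. Then there are $w$ and $\varepsilon$, with $\Omega(n)\le w\le n/2$ and $n^{-O(1)}\le\varepsilon\le k^2/n$, and an efficient symmetric test $T'$ such that*

- *$T'$ accepts $\mathcal G(w,0)$ with probability at most $\varepsilon^2$, and*
- *$T'$ rejects $\mathcal G(w,\ell)$ with probability at most $2\varepsilon^2$, for every $\ell\in\mathcal L$.*

*Proof.* We first obtain a $(w,j,\varepsilon)$-separator $T$ with $j\le k$ and $\varepsilon\le k^2/n$ that satisfies one of two conditions:

(a) $\varepsilon\le n^{-1/20}$;

(b) $\pi(i)\ge\varepsilon/2$ for every integer $i\ge0$ in $[j-2n^{0.3},j]$.

Apply Lemma 5.1 with $M=\sqrt n/k$. If the resulting separator satisfies neither condition, then some $i<j$ has
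$$\Delta\pi(i)\ge\frac{\varepsilon}{4n^{0.3}}\ge\frac{n^{-0.35}}4\ge n^{0.1}w^{-1/2}.$$
In that case, apply Lemma 5.1 to the separator itself, on $w$ vertices, with $r=1$ and $M=n^{0.1}$. This gives a $(w',i,\varepsilon')$-separator with $\varepsilon'\le n^{-0.2}<\varepsilon\le k^2/n$. It satisfies (a), and we use it instead.

A *trial* on input $H$ runs $T$ on $\mathcal R_\rho(H)$. We choose $\rho\le1/3$ so that, for each $\ell\in\mathcal L$, a trial accepts $\mathcal G(w,\ell)$ with probability at least $\varepsilon^{41}$.

In case (a), draw $\hat\ell$ uniformly from $\mathcal L$ and let $\rho=j/\hat\ell$. With probability at least $n^{-2}\ge\varepsilon^{40}$, we have $\hat\ell=\ell$ and exactly $j$ planted vertices are kept. The trial then accepts with probability at least $\varepsilon$.

In case (b), let $\rho=j/(4k+h)\le j/\ell$. The number of kept planted vertices has mean in $[j-n^{0.3},j]$ and variance at most $\sqrt n$. It is at most $j$ with probability at least $1/2$. By Chebyshev's inequality, it is below $j-2n^{0.3}$ with probability at most $n^{-0.1}$. So the trial accepts with probability at least $\varepsilon/6\ge\varepsilon^{41}$.

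The test $T'$ runs $\lceil\varepsilon^{-85}\rceil$ independent trials on its input and accepts if any trial accepts. On $\mathcal G(w,0)$, a union bound gives acceptance probability at most $2\varepsilon^{15}\le\varepsilon^2$. On $\mathcal G(w,\ell)$, apply Theorem 4.2 with $\eta=\varepsilon^2$. Outside a set of inputs of probability at most $\varepsilon^2$, each trial accepts with probability at least $\varepsilon^{84}$. Hence $T'$ rejects with probability at most $\varepsilon^2+e^{-1/\varepsilon}\le2\varepsilon^2$. □

### 5.3 Finding Part of the Clique

**Lemma 5.3.** *Under the hypothesis of Lemma 5.2, there is an efficient algorithm that, with probability at least $1/n$, outputs a subset of size at least $4k$ of the planted location of $\mathcal G(2w,16k)$.*

*Proof.* Split the vertices into fixed halves $X$ and $Y$. The most likely value of $|S\cap X|$ is $8k$, so this value has probability at least $1/(16k+1)$. Fix a location $S$ with $|S\cap X|=8k$.

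For each $y\in Y$, obtain $G_y$ from $G[X]$ by resampling every neighbor of $y$ in $X$. Let
$$Y'=\{y\in Y:T'(G_y)=0\}.$$

If $y\in S$, then every planted vertex of $X$ is resampled and $G_y\sim\mathcal G(w,0)$. So $y\notin Y'$ with probability at most $\varepsilon^2$.

If $y\notin S$, then $G_y$ is a planted instance whose clique size is distributed as $\mathrm{Bin}(8k,1/2)$. This size lies outside $\mathcal L$ with probability at most $2e^{-h^2/(4k)}=n^{-\omega(1)}$. So $y\in Y'$ with probability at most $3\varepsilon^2$, and
$$\mathbb E|Y'\setminus S|\le3\varepsilon^2n\le3\varepsilon k^2=o(k^2).$$

By Markov's inequality, with probability $1-o(1)$ we have $4k\le|Y'\cap S|\le8k$ and $|Y'|\le z:=\lfloor k^2/100\rfloor$.

The set $Y'$ was computed without reading any pair inside $Y$. Given $S$ and $Y'$, the graph $G[Y']$ therefore has law $\mathcal G|_{Y'\cap S}$. Pad it to $z$ vertices and permute them randomly. Guess $|Y'\cap S|$ uniformly from $\{4k,\dots,8k\}$, and run the algorithm of Theorem 3.1. The overall probability of recovering $Y'\cap S$, with $|Y'\cap S|\ge4k$, is $\Omega(k^{-2})\ge1/n$. □

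## 6 Hardness Amplification

**Lemma 6.1.** *Let $\beta,c>0$ be constants, let $\Omega(n)\le m\le n$, and let $\kappa$ be admissible. Suppose that an efficient algorithm $F$, possibly with advice, outputs with probability at least $n^{-c}$ a subset of size at least $(1+\beta)\log_2n$ of the planted location of $\mathcal G(m,\kappa(n))$.*

*Then, for all constants $C,c'\geq 1$, an efficient algorithm without advice outputs the planted location of $\mathcal G(N,K)$ with probability at least $1-N^{-c'}$, whenever $n\le N\le Cn$ and $3\kappa\le K\le\sqrt N$.*

*Proof.* Choose a constant integer $b$ with $2^{-b}Cn\le m/4$. The algorithm does the following for every advice string, every value of $K$, and every $b$-set $Q$ of vertices. It skips choices for which a step is undefined.

1. Let $W$ be the common neighborhood of $Q$. If $|W|\le m$, pad $G[W]$ to an $m$-vertex graph $H$.
2. With $\rho=\kappa/(K-b)$, run $F$ on $\lceil n^{2c+c'+4}\rceil$ independent samples of $\mathcal R_\rho(H)$.
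3. Compute in $G$ the $K$-completion of each output that lies in $W$.

It returns the largest clique among the completions.

Fix the planted location $S$. Consider the correct advice, the correct $K$, and a fixed $Q\subseteq S$. Each vertex outside $S$ lies in $W$ independently with probability $2^{-b}$. So $|W|\le m$ except with probability $e^{-\Omega(n)}$. Given $W$, the graph $H$ has law $\mathcal G|_{S\setminus Q}$.

We have $\rho\le1/2$, and exactly $\kappa$ planted vertices are kept with probability at least $1/n$. So a single run in Step 2 outputs a subset of $S\setminus Q$ of size at least $(1+\beta)\log_2n$ with probability at least $n^{-c-1}$.

Apply Theorem 4.2 with $\eta=n^{-c'-1}$. Except with probability $\eta$ over $H$, the conditional success probability of a run is at least $n^{-2c-c'-3}$. In that case some run succeeds, except with probability $e^{-n}$.

Finally, $(1+\beta)\log_2n\ge(1+\beta/2)\log_2N$. By Lemma 3.2(b) and (c), except with probability $N^{-\omega(1)}$, the completion of a successful output is $S$, and $S$ is the unique largest clique. The total failure probability is at most $n^{-c'-1}+n^{-\omega(1)}\le N^{-c'}$. □

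We can now state the reduction behind both main theorems.

**Theorem 6.2.** *Let $k$ be admissible. Suppose that one of the following holds for infinitely many $n$, for a fixed efficient algorithm and fixed constants $\beta,c>0$ or $r\ge1$.*

*(i) The algorithm finds a clique of size at least $(2+\beta)\log_2n$ in $\mathcal G(n,k)$ with probability at least $n^{-c}$.*

*(ii) The algorithm is a test, rooted or not, whose profile satisfies (4) for some $j\le k$.*

*Then, for all constants $C,c'\ge1$, there is an efficient algorithm with the following guarantee for all large such $n$. Whenever $n\le N\le Cn$ and $48k(n)\le K\le\sqrt N$, it outputs the planted location of $\mathcal G(N,K)$ with probability at least $1-N^{-c'}$.*

*Proof.* In case (i), truncate the clique found to $\lceil(2+\beta)\log_2n\rceil$ vertices, and output a uniformly random subset of it. With probability $n^{-O(1)}$, this subset is the intersection of the truncated clique with the planted location. By Lemma 3.2(a), the hypothesis of Lemma 6.1 holds with $m=n$ and $\kappa=k$.

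In case (ii), Lemma 5.3 gives that hypothesis with $m=2w$ and $\kappa=16k$. □

## 7 Putting It All Together

*Proof of Theorems 1.3 and 1.4.*

**Every item implies Item 3 at the same size.** Let $k$ be admissible, and suppose that Item 3 fails. Then, for every $c$, some efficient algorithm finds a $k$-clique with probability at least $1-n^{-c}$ for infinitely many $n$. This contradicts Items 1 and 5. If we output $\emptyset$ upon failure, then by Lemma 3.2(c) it also contradicts Item 8.

Consider the test that accepts when a $k$-clique is found. By Lemma 3.2(c), a graph from $\mathcal G(n,k-1)$ has a $k$-clique with probability $n^{-\omega(1)}$. By monotonicity, the same holds for $\mathcal G(n,0)$. So this test contradicts Items 2, 4, 6 and 7. It also contradicts Item 9 with $d=1$, since $L_j^{\le1}=1$.

**Item 3 excludes (i) and (ii).** Suppose that (i) or (ii) of Theorem 6.2 holds at size $k$. Taking $N=n$ and $K=48k(n)$ refutes Item 3 at size $48k$. If $k$ is regular, taking $N=\Lambda^6n$ and $K=k(N)\ge64k(n)$ refutes Item 3 at size $k$ itself.

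For both theorems, it remains to derive Items 1–9 at size $k$ from the failure of (i) and (ii). The failure of (i) is Item 5, which implies Items 1 and 3.

**The derivative bound.** Let $p$ be the profile of an efficient test, and let $r\ge1$. Since (ii) fails for $r+1$, we have $|\Delta^{r+1}p(i)|\le n^{-r/2}/k$ for all $i\le k$ and all large $n$. By Theorem 4.4, every $j\le k$ satisfies
$$|\Delta^rp(j)|\le|\Delta^rp(0)|+\sum_{i<j}|\Delta^{r+1}p(i)|\le(c_r+1)n^{-r/2}.$$
This proves (1) for both rooted and unrooted tests.

**Items 2, 4, 6 and 7.** Let $\bar\chi_t$ be the average of $t$ independent uniform signs. By Stirling's formula,
$$\tfrac12\mathbb E|\bar\chi_t|=\frac{1+O(1/t)}{\sqrt{2\pi t}}.\tag{5}$$
For an unrooted test, $p(1)=p(0)$, so $\Delta^2p(0)=p(2)-p(0)$. The density of $\mathcal G(n,2)$ with respect to $\mathcal G(n,0)$ is $1+\bar\chi_t$ with $t=\binom n2$. Hence (5) gives $|\Delta^2p(0)|\le(1+O(1/n))/(\sqrt\pi n)$.

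Apply (2) to $\Delta p$ with $d=1$, and use (1) with $r=3$. For $\ell\le k$,
$$|\Delta p(\ell)|\le\ell\,|\Delta^2p(0)|+O(\ell^2n^{-3/2})\le\Bigl(1+O\bigl(k/\sqrt n\bigr)\Bigr)\frac{\ell}{\sqrt\pi\, n}.$$
Summing over $i\le\ell<j$ proves Item 6. Items 2, 4 and 7 follow from it.

**Item 8.** Symmetrize the algorithm, and consider the test that accepts when $1\in\widehat S$. Let $p^\bullet$ be its profile with root set $\{1\}$, and let $p$ be its unrooted profile. The left side of Item 8 equals $p^\bullet(k-1)-p(k)$, and $p^\bullet(0)=p(0)$.

Planting one random edge at the root has density $1+\bar\chi_{n-1}$. So (5) gives $|\Delta p^\bullet(0)|\le(1+O(1/n))/\sqrt{2\pi n}$. By (1) and (2),
$$p^\bullet(k-1)-p^\bullet(0)\le\frac k{\sqrt{2\pi n}}+O(k^2/n).$$
Item 6 gives $|p(k)-p(0)|=O(k^2/n)$, and Item 8 follows.

**Item 9.** The mean of $\chi_H$ under $\mathcal G(n,j)$ is the probability that the planted location contains all vertices of $H$, namely $\binom j{v(H)}/\binom n{v(H)}$. Expanding the acceptance probability $a$ in the Fourier basis gives
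$$p(j)=\sum_v\binom jvb_v,\qquad b_v=\binom nv^{-1}\sum_{H:\,v(H)=v}\mathbb E_{\mathcal G(n,0)}[a\chi_H].$$
Hence $b_v=\Delta^vp(0)$, and $\mathbb E[aL_j^{\le d}]=\sum_{v\le d}\binom jv\Delta^vp(0)$. Item 9 now follows from (2) and from (1) with $r=d+1$. □

**Remark 7.1** (The binomial model)**.** For regular $k$, taking $N=\Lambda^7n$ above shows that Item 3 at size $k$ implies Item 6 at size $2k$. A binomial size $j$ with mean $k$ exceeds $2k$ with probability $n^{-\omega(1)}$, and $\mathbb E\binom j2\le k^2/2$. So the bound $(1+o(1))k^2/(2\sqrt\pi n)$ of [NR25] holds for every regular $k$, assuming only weak hardness of search at that same $k$.

## A Counting Edges and Degrees

The following standard calculation shows that the constants in Items 6 and 8 cannot be improved. For edge counting against $\mathcal G(n,0)$, compare [HS24, Appendix B] and [NR25, Remark 1.6].

Let $\psi_t(b)=\Pr[b+\mathrm{Bin}(t-b,1/2)>t/2]$. This is the probability that $t$ random bits have a majority of ones after $b$ of them are set to one. Uniformly for $b=o(\sqrt t)$, Stirling's formula gives
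$$\psi_t(b+1)-\psi_t(b)=\tfrac12\Pr\bigl[b+\mathrm{Bin}(t-b-1,1/2)=\lfloor t/2\rfloor\bigr]=\frac{1+o(1)}{\sqrt{2\pi t}}.$$

The test that accepts graphs with more than $\frac12\binom n2$ edges has profile $\psi_{\binom n2}\bigl(\binom j2\bigr)$. Its advantage between sizes $i\le j\le k$ is therefore
$$(1+o(1))\frac{\binom j2-\binom i2}{\sqrt\pi\, n}.$$

If $\widehat S$ is the set of vertices of degree greater than $(n-1)/2$, then the left side of Item 8 equals
$$\Bigl(1-\frac kn\Bigr)\bigl(\psi_{n-1}(k-1)-\psi_{n-1}(0)\bigr)=(1+o(1))\frac{k}{\sqrt{2\pi n}}.$$
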